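# The cost of unique pivots in completing a complementary pivot problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todd showed that two artificial facets turn any pair of incomplete pivoting structures into a complete pair, but his construction can destroy the uniqueness of pivots. We ask what it costs to preserve uniqueness. For structures of order $n$ on $k$ facets whose possible pivots are unique, with $2\le n\le k-2$, we show that $2k$ artificial facets always suffice and that more than $k/2$ can be necessary. For fixed $n$ the worst case is $(\frac12+o(1))k$, and a local count of blocked pivots gives the cost of every instance to within $o(k)$. A primal structure of fixed order needs only $O(\log^2k)$ artificial facets, but from order three onwards no constant number suffices.

## 1. Introduction

The algorithms of Lemke and Howson [11] and of Scarf [15] follow a path on which every step is forced. Todd [16] showed that they and many of their relatives are instances of one generalized complementary pivot algorithm (GCPA). It acts on two families of $n$-subsets of a set of $k$ facets: a semi-primoid, in which one can always pivot in, and a semi-duoid, in which one can always pivot out. Edmonds [3] later studied semi-duoids as Euler complexes. The families are called proper when all pivots are unique. A proper semi-duoid is a closed pseudo-manifold, not necessarily connected.

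In applications some pivots are usually blocked. Todd [16, Section 7] completes any such pair using two artificial facets. His completion may have non-unique pivots even when the given structures have none, and he offers this as a reason to work with objects more general than pseudo-manifolds. It is natural to ask whether a completion with unique pivots always exists, and how many artificial facets it needs. We show that it does exist, and that in the worst case the number two must be replaced by a number of order $k$.

The closest earlier result that we know is due to Criado and Santos [2]. In studying diameters, they closed up any complex whose adjacency graph is a path by doubling its ground set. Embeddings of complexes in pseudo-manifolds have also been studied topologically [6], and our question is analogous to the embedding problem for partial Steiner systems [1]. We know of no earlier bounds on the number of new elements needed for a general pseudo-manifold with boundary.

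In Section 2 we define proper completions and separate the primal and dual problems. In Section 3 we give a local lower bound and some examples. In Section 4 we show that $k$ artificial facets suffice for either structure, whatever its order.

In Sections 5 and 6 we prove that, for a dual structure of fixed order, the local lower bound is always correct to within $o(k)$. Section 5 treats structures with few blocked pivots, and Section 6 reduces the general case to that one.

In Section 7 we show that primal structures of fixed order are much cheaper to complete, although Ramsey theory rules out a constant bound from order three onwards. Section 8 combines these results.

## 2. Notation and definitions

We follow the terminology of [16]. The set $S$ has $k$ elements, called *facets*. The members of a family of $n$-subsets are its *vertices*, and $n$ is its *order*. We write $U\cup e$ and $U\setminus e$ for the addition and removal of a single facet. Sums of families are symmetric differences.

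For a family $\phi$ of $j$-sets, $d_\phi(X)$ is the number of members containing $X$, and $\partial\phi$ is the family of $(j-1)$-sets $X$ with $d_\phi(X)$ odd. Thus $\partial\partial\phi=\emptyset$. We call $\phi$ a *semi-duoid* if $\partial\phi=\emptyset$, and a *proper* one if every $(j-1)$-set lies in zero or two members. A family $\pi$ is a (proper) *semi-primoid* if the family $\pi^*$ of complements of its vertices is a (proper) semi-duoid.

**Definition 2.1.** A family $\delta$ of order $n$ is a *partial duoid* if every $(n-1)$-set lies in at most two vertices. The members of $\partial\delta$, which lie in exactly one, are *blocked*. For $n\ge2$ we put
$$\Delta(\delta)=\max\{d_{\partial\delta}(Y):|Y|=n-2\}.$$
A family $\pi$ of order $n$ is a *partial primoid* if every $(n+1)$-set contains at most two vertices, that is, if $\pi^*$ is a partial duoid.

These are the structures in which a pivot, when possible, is unique.

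**Definition 2.2.** Let $\pi$ be a partial primoid and $\delta$ a partial duoid, both of order $n$ on $S$. Let $T$ and $B$ be disjoint sets of *artificial* facets, outside $S$. A *proper completion* of $(\pi,\delta)$ consists of a proper semi-primoid $\bar\pi$ and a proper semi-duoid $\bar\delta$, both of order $n+|T|$ on $S\cup T\cup B$, such that
$$\pi=\{P\subseteq S:P\cup T\in\bar\pi\},\qquad \delta=\{D\subseteq S:D\cup T\in\bar\delta\}.$$
Its *cost* is $|T|+|B|$.

Todd's completion has this form with $|T|=|B|=1$, except that it need not be proper.

Let $c(\delta)$ be the least $|B|$ for which some proper semi-duoid of order $n$ on $S\cup B$ has $\delta$ as its family of vertices inside $S$. Put $c(\pi)=c(\pi^*)$. Taking complements exchanges the roles of $T$ and $B$, so $c(\pi)$ is the least $|T|$ needed to complete $\pi$ alone with $B=\emptyset$.

**Lemma 2.3.** *The least cost of a proper completion of $(\pi,\delta)$ is $c(\pi)+c(\delta)$.*

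**Proof.** In any proper completion, the vertices of $\bar\delta$ containing $T$, with $T$ removed, form a proper semi-duoid on $S\cup B$. Hence $|B|\ge c(\delta)$. Dually, $|T|\ge c(\pi)$.

Conversely, complete $\delta$ on $S\cup B$ and $\pi$ on $S\cup T$ separately. We adjoin the facets $t\in T$ to $\bar\delta$ one at a time by the wedge construction [10]. Fix $f\in S$, and replace $\bar\delta$ by
$$\{D\cup t:D\in\bar\delta\}\ \cup\ \{D\cup f:f\notin D\in\bar\delta\}.$$
Let $W$ be a set of the same size as the old vertices. If $t\in W$, the number of new vertices containing $W$ is $d_{\bar\delta}(W\setminus t)$. If $t\notin W$ and $f\in W$, it is $d_{\bar\delta}(W\setminus f)$. Otherwise it is two or zero according as $W\in\bar\delta$ or not. So the new family is a proper semi-duoid, and its vertices containing $t$ reproduce $\bar\delta$. Dually, we adjoin the facets of $B$ to $\bar\pi$. ∎

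All our upper bounds use completions of the following kind.

**Definition 2.4.** A *cap* for a partial duoid $\delta$ of order $n$ is a family $\kappa$ of $n$-subsets of $S\cup B$, each meeting $B$, such that an $(n-1)$-set lies in

- exactly one member of $\kappa$, if it is blocked;
- no member, if it is any other subset of $S$;
- zero or two members, if it meets $B$.

Then $\delta\cup\kappa$ is a proper semi-duoid, and $c(\delta)\le|B|$. Like Todd's construction, a cap does not cover any $(n-1)$-subset of $S$ that was uncovered before.

## 3. A lower bound and examples

**Lemma 3.1.** *Every partial duoid of order $n\ge2$ satisfies $c(\delta)\ge\Delta(\delta)/2$.*

**Proof.** In a completion, each blocked set $U$ lies in exactly one vertex $U\cup b$ with $b\in B$. We call $b$ the *colour* of $U$. If $|Y|=n-2$, then $Y\cup b$ lies in at most two vertices. So at most two blocked sets containing $Y$ have colour $b$. ∎

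**Example 3.2.** Fix an $(n-2)$-set $Y$, and choose $\lfloor(k-n+2)/2\rfloor$ disjoint pairs in $S\setminus Y$. Adding each pair to $Y$ gives a partial duoid, and Lemma 3.1 shows that $c(\delta)\ge\lfloor(k-n+2)/2\rfloor$. Dually, if $n\le k-2$, there is a partial primoid of order $n$ with $c(\pi)\ge\lfloor(n+2)/2\rfloor$.

**Example 3.3.** For $n=2$ and $n=3$, Lemma 3.1 is exact. If $n=2$, pair up the blocked singletons and give each pair its own artificial facet.

If $n=3$, then $\partial\delta$ is a graph with even degrees. Add loops to make it $\Delta(\delta)$-regular. By Petersen's theorem [13], the result splits into $\Delta(\delta)/2$ two-factors. Delete the loops, and use one artificial facet as the colour of all edges in each factor. This gives a cap.

From order four onwards, the size of a cap is not bounded by any function of $\Delta$. The next example starts from a higher-order version of the one in [16, Section 7].

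**Example 3.4.** *For fixed $n\ge4$ and large $k$, there is a partial duoid with $\Delta(\delta)=4$ every cap of which uses $\Omega(\sqrt k)$ artificial facets.*

On the integers modulo $3n$, put $D_i=\{i,\dots,i+n-1\}$ and $\delta_0=\{D_1,\dots,D_{3n-1}\}$. This is a partial duoid. An $(n-2)$-set lies in at most three of the intervals $D_i$, and these are consecutive. It follows that it lies in zero or two blocked sets, with one exception: $Y^*=\{1,\dots,n-2\}$ lies in four, because $D_0$ is missing. Call two blocked sets *neighbours* if they meet in an $(n-2)$-set other than $Y^*$.

The set $D_i\setminus x$ is blocked whenever $x$ is not an end of $D_i$. Any two such sets with the same $i$ are neighbours. So are $D_i\setminus(i+2)$ and $D_{i+1}\setminus(i+2)$, and so are the blocked sets $D_1\setminus n$ and $D_1\setminus2$. Hence $D_1\setminus n$, $D_1\setminus(n-1)$ and $D_{3n-1}\setminus0$ are joined by chains of neighbours. All three contain $Y^*$, so they cannot have the same colour. Thus two neighbours, meeting in some $Y$, have different colours.

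Let $b$ be one of these colours. In a cap, $Y\cup b$ lies in only one member having a single artificial facet. It therefore lies in a member $Y\cup b\cup b'$ with $b'\in B$.

Now choose greedily $\Omega(k^{n-2})$ subsets of $S$ of size $3n$, any two sharing at most $n-3$ facets, and place a copy of $\delta_0$ on each. The union $\delta$ has $\Delta(\delta)=4$. The argument above applies to each copy, so a cap has $\Omega(k^{n-2})$ members with exactly two artificial facets. Each contains an $(n-1)$-set with two artificial facets, and each such set lies in at most two members. Hence $2\binom{k}{n-3}\binom{|B|}{2}=\Omega(k^{n-2})$, as required.

## 4. Completing structures of arbitrary order

The following construction extends that of Criado and Santos [2, Theorem 1.6] from paths to all partial duoids.

**Theorem 4.1.** *Every partial duoid on $k$ facets has a cap with $k$ artificial facets. Hence $c(\delta)\le k$ and $c(\pi)\le k$.*

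**Proof.** Take an artificial copy $e'$ of each $e\in S$. For $X\subseteq W\subseteq S$, let $W^X$ be obtained from $W$ by replacing the facets in $X$ by their copies. For $D\in\delta$, let $I(D)$ be the set of $e\in D$ such that $D\setminus e$ is not blocked. Put
$$\bar\delta=\{D^X:D\in\delta,\ X\subseteq D,\ |X\cap I(D)|\text{ even}\}.$$
The vertices inside $S$ are those of $\delta$.

An $(n-1)$-set lying in a vertex of $\bar\delta$ has the form $U^X$, where $U$ lies in a vertex of $\delta$. Each vertex $D=U\cup e$ of $\delta$ offers two candidates containing $U^X$, namely $D^X$ and $D^{X\cup e}$. If $U$ lies in two vertices of $\delta$, then $e\in I(D)$ for both, and each contributes exactly one candidate to $\bar\delta$. If $U$ is blocked, then $e\notin I(D)$, and its only vertex contributes both candidates or neither. So $\bar\delta$ is a proper semi-duoid, and $\bar\delta\setminus\delta$ is a cap. ∎

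A pivot in $\bar\delta$ can be computed from $O(n)$ attempted pivots in $\delta$, so this completion need not be stored.

## 5. Structures with few blocked pivots

In Sections 5 and 6 the order $n\ge3$ is fixed and $r=n-1$. Implied constants depend only on $n$. The letters $U$, $Y$ and $X$ denote sets of sizes $r$, $r-1$ and $r-2$.

Our plan follows a pattern familiar from design theory [9]: decompose almost everything, and treat the sparse remainder algebraically. We begin with the remainder. The first lemma is a mod 2 relative of the bounded integral decompositions of [9].

**Lemma 5.1.** *Let $\beta$ be a semi-duoid of order $r$ on $S$ with $d_\beta(Y)\le\Delta$ for all $Y$. There is a family $\phi$ of $n$-subsets of $S$ such that $\partial\phi=\beta$ and $d_\phi(Y)=O(\Delta+k^{3/4})$ for all $Y$.*

**Proof.** For any semi-duoid $\alpha$ and facet $v$, the *cone* $\{U\cup v:v\notin U\in\alpha\}$ has boundary $\alpha$. This settles bounded $k$, so assume $k$ is large. We shall split $\beta$ into small semi-duoids and take a separate cone over each.

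Let $S=\{1,\dots,k\}$, and regard $r$-sets as increasing vectors. For an $r$-set $I$ with $k\notin I$, let $\omega(I)$ consist of the strictly increasing vectors $I+u$ with $u\in\{0,1\}^r$. A member of $\omega(I)$ is obtained by extending each maximal run $\{i,\dots,j\}$ of $I$ to $\{i,\dots,j+1\}$ and omitting one element from each extended run. The extended runs are disjoint, so $\omega(I)$ is a semi-duoid. Its unique member of least sum is $I$.

A member $I$ of least sum in a nonempty semi-duoid omits $k$, since otherwise pivoting out $k$ would reduce the sum. Adding $\omega(I)$ removes $I$ and otherwise changes only sets of greater sum. Repeating this gives
$$\beta=\sum_{I\in\mathcal I}\omega(I)$$
for some family $\mathcal I$.

Put $w=\lceil k^{1/4}\rceil$. For $I=(i_1,\dots,i_r)$ and $1\le t\le r$, define
$$\ell_t(I)=i_t+(i_1+\dots+i_r).$$
The *cell* of $I$ is the vector $(\lfloor\ell_t(I)/w\rfloor)_{t\le r}$. Let $\beta_z$ be the sum of the $\omega(I)$ over the $I\in\mathcal I$ with cell $z$. Each $\beta_z$ is a semi-duoid, and $\beta=\sum_z\beta_z$.

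Since $i_t=\ell_t-(\ell_1+\dots+\ell_r)/(r+1)$, each coordinate varies by less than $2w$ within a cell. So $\beta_z$ involves $O(w)$ facets, and
$$d_{\beta_z}(X)=O(w^2)\quad\text{for all }X.\tag{1}$$

Call $U$ *regular* if each $\ell_t(U)$ leaves a remainder of at least $r+1$ on division by $w$. If $U\in\omega(I)$, then $0\le\ell_t(U)-\ell_t(I)\le r+1$. For regular $U$, all such $I$ therefore have the same cell. So a regular $U$ belongs to exactly one $\beta_z$ if $U\in\beta$, and to none otherwise. An irregular $U$ belongs to at most $2^r$ of them.

Fix $Y$, and let $x$ run through one of the $r$ gaps that $Y$ leaves in $S$. Each $\ell_t(Y\cup x)$ runs through an arithmetic progression with difference $1$ or $2$. So only $O(k/w)$ of the sets $Y\cup x$ are irregular. Hence there is $M=O(\Delta+k^{3/4})$, which we take to be at least $k^{3/4}$, such that
$$\sum_z d_{\beta_z}(Y)\le M\quad\text{for all }Y.\tag{2}$$

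Choose facets $v_z$ independently and uniformly at random, and let $\phi$ be the sum of the cones over the $\beta_z$ with apexes $v_z$. Then $\partial\phi=\beta$ and
$$d_\phi(Y)\le M+\sum_{v\in Y}N(Y\setminus v,v),\qquad\text{where } N(X,v)=\sum_{z:\,v_z=v}d_{\beta_z}(X).$$
By (2), $\sum_zd_{\beta_z}(X)\le kM$, so $N(X,v)$ has mean at most $M$. By (1), it is a sum of independent nonnegative terms of size $O(k^{1/2})$. Chernoff's inequality gives $\Pr[N(X,v)>2M]\le\exp(-\Omega(k^{1/4}))$. There are at most $k^{r-1}$ pairs $(X,v)$, so some choice of apexes has $N(X,v)\le2M$ for all of them. ∎

The family $\phi$ need not have unique pivots, and it uses only facets of $S$. We convert it into a cap by subdividing each member and then performing a bistellar flip at each shared $r$-set.

**Lemma 5.2.** *Let $\delta$ be a partial duoid of order $n$. Suppose that $\partial\delta=\partial\phi$, where $\phi$ is a family of $n$-subsets of $S$ with $d_\phi(Y)\le\lambda$ for all $Y$, and $\lambda\ge1$. Then $\delta$ has a cap with $O(\lambda+\sqrt{\lambda k})$ artificial facets.*

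**Proof.** For each $U$, divide the members of $\phi$ containing $U$ into *couples*, leaving one over exactly when $U$ is blocked. A couple $\{D,D'\}$ determines $U=D\cap D'$, and each $D$ has at most $n$ partners.

Put $m=\lceil\sqrt{\lambda k}\rceil$. We seek colours $b(D)\in B$, for $D\in\phi$, with the following properties.

(a) Distinct members containing a common $Y$ have different colours.

(b) For each $X$ and each pair of colours, at most one couple with $X\subseteq D\cap D'$ has that pair of colours.

(c) For each $X$, each colour is given to at most $m$ members containing $X$.

Colour the members one at a time, and let $D$ be the next. Condition (a) forbids at most $\binom n2\lambda$ colours. Since $d_\phi(X)\le\lambda k$, condition (c) forbids at most $\binom n3\lambda k/m$.

For (b), take a coloured partner $D'$ of $D$ and a set $X\subseteq D\cap D'$. At most $m$ members containing $X$ have colour $b(D')$, and we forbid the colours of all their partners. In total this forbids $O(m)$ colours, and it prevents any conflict between a new couple and an old one. Two new couples cannot conflict, since any two partners of $D$ share an $(r-1)$-set and so have different colours. Thus $O(\lambda+m)$ colours suffice.

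Let $\kappa$ consist of the sets

- $U\cup b(D)$, where $U$ is blocked and $D$ is the member left over at $U$;
- $Y\cup b(D)\cup b(D')$, where $\{D,D'\}$ is a couple and $Y\subseteq D\cap D'$.

The conditions of Definition 2.4 for subsets of $S$ are immediate.

Suppose $Y\cup b$ lies in a member of $\kappa$. By (a), exactly one $D\supseteq Y$ has colour $b$. There are two $r$-sets between $Y$ and $D$. Each gives one member of $\kappa$ containing $Y\cup b$, of the first kind if $D$ is left over there and of the second kind otherwise. These two members are distinct by (a), and there are no others.

Suppose $X\cup b\cup b'$ lies in a member of $\kappa$. By (b), only one couple $\{D,D'\}$ is responsible, and there are exactly two sets $Y$ between $X$ and $D\cap D'$. So $\kappa$ is a cap. ∎

Since $\Delta(\delta)\le k$, the two lemmas give

**Theorem 5.3.** *Every partial duoid of fixed order $n\ge3$ has a cap with $O(\sqrt{\Delta(\delta)k}+k^{7/8})$ artificial facets.*

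## 6. Completing a dual structure of fixed order

We use two known results.

*Erdős [4].* For every $j\ge1$ and $\alpha>0$, the following holds for all large $w$. If $G_1,\dots,G_j$ have at most $w$ elements each, then any subset of $G_1\times\dots\times G_j$ of size at least $\alpha w^j$ contains a product of $j$ two-element sets.

*Kahn [7], extending Pippenger and Spencer [14]; see [8, Theorem 2.4].* For every $h$ and $\varepsilon>0$ there is $\mu_0>0$ with the following property. Suppose a hypergraph has edges of size at most $h$, every point lies in at most $M$ edges, and every two points lie in at most $\mu_0M$ edges. Then the edges can be coloured with at most $(1+\varepsilon)M$ colours so that intersecting edges have different colours.

To approach the bound of Lemma 3.1, almost every colour that appears at a set $Y$ must appear there twice. We arrange this by colouring the blocked sets in small groups.

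**Definition 6.1.** Let $A$ be an $a$-set, $0\le a\le r$, and take $r-a$ disjoint pairs outside $A$. The $2^{r-a}$ sets consisting of $A$ and one facet from each pair form a *piece* with *core* $A$. A *side* of the piece is an $(r-1)$-subset of a member. A side containing $A$ lies in two members. Any other side lies in one, and is called *loose*.

**Lemma 6.2.** *Let $\gamma,\mu>0$, and let $k$ be large in terms of $r,\gamma,\mu$. Every family of $r$-subsets of $S$ can be partitioned into pieces so that*

(i) *each $Y$ is a loose side of at most $\gamma k$ pieces;*

(ii) *any two distinct $(r-1)$-sets are both sides of at most $\mu k$ pieces.*

**Proof.** Put $\theta=\gamma/(r^22^r)$, choose an integer $q\ge3r^2/\mu$, and let $w$ be large in terms of $r,\theta,q$. Take $S=\{0,\dots,k-1\}$, written in base $w$. For $0\le t<q$, say that a piece has *type* $t$ if every member has sum congruent to $t$ modulo $q$, and the two facets of each pair differ in digit $t$ and in no other digit.

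We first show that if $a<r$ and an $a$-set $A$ lies in more than $(\theta k)^{r-a}$ members of a family, then the family contains a piece with core $A$ of some type. Put $j=r-a$. For some $t$, more than $(\theta k)^j/q$ of these members have sum congruent to $t$. Remove $A$ from each, and regard the results as increasing $j$-tuples.

Divide $S$ into groups of numbers agreeing outside digit $t$. Each group has at most $w$ elements, and there are at most $k/w+w^q\le2k/w$ groups. So some product of $j$ groups contains more than $(\theta/2)^jw^j/q$ of our tuples. By Erdős's theorem, the tuples include a product of $j$ pairs. The pairs are disjoint because the tuples are increasing. This gives the required piece.

Now proceed in stages $a=0,1,\dots,r-1$. In stage $a$, as long as some $a$-set $A$ lies in more than $(\theta k)^{r-a}$ remaining members, remove a piece of some type with core $A$. After the last stage, make each remaining member a piece by itself.

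To prove (i), suppose $Y$ is a loose side of a piece removed in stage $a$. Then $a\ge1$, and the piece has a member $Y\cup v$ and core $A'\cup v$, where $A'$ is an $(a-1)$-subset of $Y$. At the start of stage $a$, the set $A'$ lay in at most $(\theta k)^{r-a+1}$ members, while $A'\cup v$ lay in more than $(\theta k)^{r-a}$. For given $A'$ there are at most $r\theta k$ such $v$, and each $v$ determines the piece. There are at most $2^{r-1}$ choices of $A'$ in each stage. Finally, at most $\theta k$ one-member pieces have side $Y$. The total is at most $r^22^r\theta k=\gamma k$.

To prove (ii), let $Y\ne Y'$ be sides of a piece. If $Y\cup Y'$ includes none of its pairs, then $Y\cup Y'$ is a member, and this determines the piece. Otherwise $Y\cup Y'$ includes one of its pairs, and that pair determines the type. There are thus at most $2r^2$ possible types. For each type $t$, at most $k/q+1$ sets $Y\cup x$ have sum congruent to $t$, and the piece contains one of them. The total is at most $1+2r^2(k/q+1)\le\mu k$. ∎

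**Theorem 6.3.** *Fix $n\ge2$ and $\varepsilon>0$. For all large $k$, every partial duoid $\delta$ of order $n$ on $k$ facets satisfies*
$$\tfrac12\Delta(\delta)\le c(\delta)\le\tfrac12\Delta(\delta)+\varepsilon k,$$
*and the upper bound is achieved by a cap.*

**Proof.** By Lemma 3.1 and Example 3.3, only the upper bound for $n\ge3$ remains. We may assume $\varepsilon<\frac12$ and prove it with $3\varepsilon$ in place of $\varepsilon$.

Let $\mu_0\le1$ be given by Kahn's theorem for $h=r^22^r+1$ and $\varepsilon$. Put $\mu=\mu_0\varepsilon$, and let $\gamma\le\varepsilon$ be small in terms of $r,\varepsilon,\mu$. Partition $\partial\delta$ into pieces by Lemma 6.2.

For each $X$, at most $\gamma k^2$ pieces have a loose side containing $X$. Divide these pieces into at most $3\gamma k/\mu$ *bundles at $X$*, each of size at most $\mu k$.

Form a hypergraph with one edge for each piece. The points of the edge are the sides of the piece, the bundles containing it, and one private point. Edges have size at most $h$. Put $M=\frac12\Delta(\delta)+\varepsilon k$. By (i), a set $Y$ is a side of at most $\frac12(\Delta(\delta)+\gamma k)\le M$ pieces. A bundle lies in at most $\mu k\le M$ edges. By (ii) and the bound on the size of bundles, any two points lie in at most $\mu k\le\mu_0M$ edges.

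Kahn's theorem colours the pieces with a set $B_1$ of at most
$$(1+\varepsilon)M\le\tfrac12\Delta(\delta)+2\varepsilon k$$
colours. Pieces sharing a side or a bundle have different colours. Let $\delta_1$ consist of $\delta$ and all sets $U\cup b$, where $U$ is blocked and its piece has colour $b$.

Every $r$-subset of $S$ now lies in zero or two vertices. At most one piece of colour $b$ has a given side $Y$. So $Y\cup b$ lies in at most two vertices, and it lies in exactly one precisely when $Y$ is a loose side of such a piece. Thus $\delta_1$ is a partial duoid on $S\cup B_1$, and these sets $Y\cup b$ are its only blocked sets.

An $(r-1)$-subset of $S$ lies in at most $\gamma k$ of them, by (i). A set $X\cup b$ lies in at most $r2^r\cdot3\gamma k/\mu$ of them, since each bundle at $X$ has at most one piece of colour $b$ and a piece has at most $r2^r$ sides. Hence
$$\Delta(\delta_1)\le3r2^r\gamma k/\mu.$$
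As $|S\cup B_1|\le3k$, Theorem 5.3 gives a cap for $\delta_1$ with at most $\varepsilon k$ further artificial facets, provided $\gamma$ is small enough and $k$ is large. Together with $\delta_1\setminus\delta$, this is a cap for $\delta$. ∎

## 7. Completing a primal structure of fixed order

If $\pi$ has fixed order, then $\pi^*$ has order close to $k$, and Section 6 does not apply. We first treat a special case. A *transversal* of a partition is a set meeting each part exactly once.

**Lemma 7.1.** *Suppose the complements of all the vertices of $\delta$ are transversals of one partition $S=S_1\cup\dots\cup S_m$. Then $\delta$ is a partial duoid and has a cap with $m$ artificial facets.*

**Proof.** A set of size $m+1$ contains at most two transversals, so $\delta$ is a partial duoid. Add an artificial facet $b_i$ to each part $S_i$, and put $B=\{b_1,\dots,b_m\}$. A *box* is a set containing exactly two facets of each enlarged part. Call a box *odd* if it contains an odd number of the sets $S\setminus D$, $D\in\delta$. Let $\bar\delta$ consist of the complements in $S\cup B$ of the odd boxes.

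A box containing $B$ contains just one transversal inside $S$. So the vertices of $\bar\delta$ inside $S$ are those of $\delta$.

A set obtained by adding one facet to a box contains exactly three boxes, and each transversal in it lies in two of them. Hence zero or two of the three are odd, and $\bar\delta$ is a proper semi-duoid. If the set contains $B$, then two of its three boxes contain $B$, and when neither is odd the third is not odd either. So $\bar\delta\setminus\delta$ is a cap. ∎

**Theorem 7.2.** *For fixed $n$, every partial primoid of order $n$ on $k$ facets satisfies $c(\pi)=O(\log^2k)$.*

**Proof.** Let $k$ be large, and put $\delta=\pi^*$. A given $n$-set is a transversal of a random partition of $S$ into $n$ parts with probability $n!/n^n$. Hence there are $q=O(\log k)$ partitions such that every $n$-set is a transversal of at least one; this is a perfect hash family [5].

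Let $\delta_t$ consist of the vertices $D$ for which partition $t$ is the first having $S\setminus D$ as a transversal. By Lemma 7.1, $\delta_t$ has a cap $\kappa_t$ on a set $B_t$ of $n$ artificial facets. Take the sets $B_t$ disjoint.

The union of the $\kappa_t$ fails to be a cap for $\delta$ only at the *seams*. These are the sets $U$ of size $k-n-1$ lying in a vertex of $\delta_t$ and a vertex of $\delta_{t'}$, with $t<t'$. At a seam there are two unwanted members $U\cup b\in\kappa_t$ and $U\cup b'\in\kappa_{t'}$.

Let $P$ and $P'$ be the complements of these two vertices, so that $S\setminus U=P\cup P'$. Write $P\setminus P'=\{x\}$ and $P'\setminus P=\{y\}$. In partition $t$, the facet $y$ shares its part with exactly one $p\in P$. We have $p\ne x$, since $P'$ is not a transversal of partition $t$. So $p$ and $y$ both lie in $P'$, and partition $t'$ separates them. Therefore the $n+1$ facets of $S\setminus U$ lie in different parts of the common refinement of the two partitions.

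Classify the seams by $b$, by $b'$, and by the set of parts of this refinement that $S\setminus U$ meets. There are $O(q^2)$ classes. Within a class $\rho$, merging the unused parts with a used one gives a partition into $n+1$ parts of which every $S\setminus U$ is a transversal. So $\rho$ has a cap $\kappa_\rho$ on a private set $C_\rho$ of $n+1$ artificial facets.

For each class $\rho$, with its facets $b,b'$, delete the members $U\cup b$ and $U\cup b'$ for $U\in\rho$. Insert $E\cup b$ and $E\cup b'$ for $E\in\kappa_\rho$. We check that the resulting family is a cap for $\delta$. Let $W$ have size $k-n-1$.

- Suppose $W\subseteq S$. No inserted member contains $W$, since each has at least two artificial facets. The deletions correct exactly the seams.
- Suppose $W$ meets some $C_\rho$. If $W\in\kappa_\rho$, it lies in just $W\cup b$ and $W\cup b'$. Otherwise it can lie in a member only if it contains exactly one of $b,b'$, say $b$. It then lies in $d_{\kappa_\rho}(W\setminus b)$ members, which is zero or two.
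- Suppose $W$ meets some $B_t$ but no $C_\rho$. It originally lay in zero or two members, and it is affected only if $W=Y\cup b$ with $Y\subseteq S$. Each class $\rho$ involving $b$ removes $d_\rho(Y)\le2$ members containing $W$. It inserts one if $d_\rho(Y)=1$ and none otherwise. So the count falls by an even number or is unchanged.

The number of artificial facets is $nq+O(q^2)$. ∎

The local bound of Lemma 3.1, applied to $\pi^*$, is never more than $(n+2)/2$. One might therefore expect $c(\pi)$ to be bounded in terms of $n$. This is false.

**Theorem 7.3.** *For every $n\ge3$ and every $s$, there is a partial primoid of order $n$ with $c(\pi)>s$.*

**Proof.** Let $\mathcal K$ be the class of partial primoids of order three on finite linearly ordered sets. It is defined by forbidding three or four triples on four points, and in each forbidden configuration every two points lie in a common triple. The theorem of Nešetřil and Rödl [12] applies to such classes and gives the following. For $\alpha,\alpha'\in\mathcal K$ and $s\ge1$ there is $\pi_0\in\mathcal K$ such that, however the induced ordered copies of $\alpha$ in $\pi_0$ are coloured with $s$ colours, some induced ordered copy of $\alpha'$ has all its copies of $\alpha$ of one colour.

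Take $\alpha=\{134\}$ on $1<2<3<4$, and $\alpha'=\{134,135,245\}$ on $1<2<3<4<5$. Both belong to $\mathcal K$. The three sets $1234$, $1235$ and $2345$ induce ordered copies of $\alpha$ in $\alpha'$.

Obtain $\pi$ by adding a fixed set $W$ of $n-3$ new facets to every vertex of $\pi_0$. Suppose $\pi$ has a proper completion $\bar\pi$ with $|T|\le s$ and $B=\emptyset$. If $V$ induces a copy of $\alpha$, then $V\cup W\cup T$ contains exactly one vertex of $\bar\pi$ that includes $T$. It therefore contains exactly one other vertex, which is $(V\cup W\cup T)\setminus t$ for some $t\in T$. Give $V$ the colour $t$.

Some five-element set $Z$ now contains three copies of $\alpha$ with the same colour $t$. The set $(Z\cup W\cup T)\setminus t$ has $n+|T|+1$ elements and contains three vertices of $\bar\pi$. This contradicts properness. ∎

## 8. The number of artificial facets for the GCPA

Consider pairs $(\pi,\delta)$ consisting of a partial primoid and a partial duoid of order $n$ on $k$ facets, with a common starting vertex. Let $C(n,k)$ be the maximum, over these pairs, of the least cost of a proper completion.

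**Theorem 8.1.** (a) *If $2\le n\le k-2$, then $\frac12k+1\le C(n,k)\le2k$.*

(b) *For fixed $n\ge2$, the least cost of a proper completion of $(\pi,\delta)$ is $\frac12\Delta(\delta)+o(k)$, uniformly over all pairs. In particular,*
$$C(n,k)=C(k-n,k)=\left(\tfrac12+o(1)\right)k.$$

**Proof.** By Lemma 2.3 the least cost is $c(\pi)+c(\delta)$. Theorem 4.1 gives the upper bound in (a). For the lower bound, relabel the two structures of Example 3.2 so that they share a vertex. Their cost is at least
$$\lfloor(k-n+2)/2\rfloor+\lfloor(n+2)/2\rfloor\ge\tfrac12k+1.$$
The first assertion of (b) follows from Theorems 6.3 and 7.2. The second follows from (a), the bound $\Delta(\delta)\le k$, and duality. ∎

A proper completion serves the same purpose as the completion in [16]. Let $G$ be the starting vertex, and run the GCPA from $G\cup T$ with a special facet in $S$. Every pivot that is possible in $\pi$ or $\delta$ is the unique pivot in the completion. A blocked pivot is signalled when a facet of $T$ leaves the primal vertex or a facet of $B$ enters the dual vertex. The algorithm can then continue to a common vertex of the completed pair without any rule for breaking ties. Thus pseudo-manifolds are adequate for completing structures with unique pivots, but in the worst case the number of artificial facets must grow linearly with $k$.

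Three questions remain. We do not know the correct constant in Theorem 8.1(a) when $n$ and $k-n$ both grow. For partial primoids of fixed order at least three, the worst-case cost is unbounded and $O(\log^2k)$, but we have not determined its rate of growth. Finally, Example 3.4 concerns caps only. We do not know whether, for a fixed order $n\ge4$, unrestricted completions can bound $c(\delta)$ by a function of $\Delta(\delta)$.
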